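# Exact Learning Curves and a Sharp Speed Limit for Event-Based Diffusion LMS in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-based diffusion LMS, a node broadcasts its estimate only when it differs enough from the last one sent. Wang, Tay and Hu asked how the threshold determines the triggering rate and the convergence rate. We answer this for Gaussian data as the dimension $M$ grows. On every connected network, the whole learning curve and the triggering rate follow a deterministic differential equation. The threshold-dependent error floor of earlier bounds does not occur: the steady-state mean-square deviation (MSD) never exceeds that of the worst stand-alone filter. On large fully connected networks we obtain closed forms, and the MSD is below that of full communication at every positive threshold. The cost of silence is slow convergence. At a small triggering rate $r$, no causal rule on $N$ nodes reduces the squared error faster than $\exp(-2Nr\ln(1/r)\,i/M)$ in $i$ iterations. A threshold-free rule attains this exponent on every network, down to the noise level.

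## I. Introduction

Diffusion strategies let a network learn a common parameter from streaming data through exchanges between neighbors [2]. Since these exchanges use energy, it is natural to transmit only when an estimate has changed appreciably [1], [3]. In the event-based adapt-then-combine (EB-ATC) strategy of Wang, Tay and Hu [1], each node combines its own fresh estimate with the last estimates received from its neighbors. Related rules are used in decentralized machine learning [4], [5].

The analyses in [1], [4], [5] treat the gap between a fresh estimate and its stale copy as a bounded disturbance. Their error bounds therefore grow with the threshold, and they do not determine how often nodes transmit. He et al. [6] bound the communication rate, but for step sizes and thresholds that decay to zero. The authors of [1] left open the triggering rate, the convergence rate, and the choice of thresholds that optimizes performance. The difficulty is that the triggers are discontinuous functions of the data that drive the error.

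In this paper, we show that this dependence becomes tractable in high dimension. LMS increments are then almost orthogonal, so the triggers see the sizes of the residuals and not the directions of the regressors. This gives four results:

- the exact learning curve and triggering rate on any network (Theorem 1);
- a steady-state bound that does not involve the thresholds (Theorem 2);
- closed forms for large fully connected networks (Theorem 3);
- the best convergence exponent over all causal triggering rules, with its sharp constant (Theorem 4).

Deterministic limits for a single high-dimensional learner are well established [7]–[10]. They do not cover EB-ATC, whose triggers form a fast, discontinuous process with memory. We handle this process by block averaging [11] and asymptotic coupling [12]. Conditioning a Gaussian regressor on its residual is familiar from filters with error nonlinearities [13]. The logarithmic gain from selecting large residuals is known for greedy projections [14] and sparse regression codes [15]. Theorem 4 parallels the rate-distortion result of [15], and our rule is a version of the secretary rule [16].

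Section II gives the model, and Section III describes triggering in high dimension. Section IV states the results, and Section V concludes. The proofs are in the appendices.

*Notations.* The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\|_Y^2=x^\top Yx$. The letter $Z$ denotes a standard normal variable, with density $\varphi$. The history up to time $i$ is $\mathcal F_i$. For a row-stochastic matrix $P$, the Dobrushin coefficient $\tau(P)$ is half the largest $\ell_1$ distance between two rows. It is submultiplicative, and $\|P^\top h\|_1\le\tau(P)\|h\|_1$ when $h^\top\mathbf 1=0$. Positive constants $c,C$ may change between lines and never depend on $M$.

## II. Data Models and Preliminaries

### A. Network and Data Model

Fix a connected undirected graph with $N\ge2$ nodes and combination weights $A=[a_{\ell k}]$. The weight $a_{\ell k}$ is positive if $\ell=k$ or $\ell$ is adjacent to $k$, and is zero otherwise. We require $\sum_\ell a_{\ell k}=1$ and put $a=\max_k a_{kk}<1$. Node $k$ observes
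$$d_k(i)=u_k(i)^\top w^\circ+v_k(i),\qquad w^\circ\in\mathbb R^M .$$

**Assumption 1.** The variables $u_k(i)\sim\mathcal N(0,R_k)$ and $v_k(i)\sim\mathcal N(0,\sigma_{v,k}^2)$ are mutually independent over all $k$ and $i$.

### B. The EB-ATC Strategy

Let $\gamma_k(i)\in\{0,1\}$ indicate a broadcast. With the residual $e_k(i)=d_k(i)-u_k(i)^\top w_k(i-1)$ and the increment $b_k(i)=\mu_ke_k(i)u_k(i)$, the updates are
$$
\begin{aligned}
\psi_k(i)&=w_k(i-1)+b_k(i),\\
\bar\psi_k(i)&=\gamma_k(i)\psi_k(i)+(1-\gamma_k(i))\bar\psi_k(i-1),\\
w_k(i)&=a_{kk}\psi_k(i)+\textstyle\sum_{\ell\ne k}a_{\ell k}\bar\psi_\ell(i).
\end{aligned}\tag{1}
$$
The threshold rule of [1] is
$$\gamma_k(i)=1\iff\|\psi_k(i)-\bar\psi_k(i-1)\|_{Y_k}^2>\delta_k. \tag{2}$$
All $w_k(0)$ and $\bar\psi_k(0)$ equal a deterministic vector $w_0$. We write $\tilde w_k=w^\circ-w_k$, $\tilde w_0=w^\circ-w_0$ and $q_0=\|\tilde w_0\|^2$.

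**Assumption 2.** There is $L\ge1$, independent of $M$, such that $M\mu_k$, $\sigma_{v,k}^2$ and the eigenvalues of $R_k$ and $Y_k$ lie in $[1/L,L]$. Also $q_0\le L$ and $\kappa_k:=M\delta_k\in[0,L]$.

These are the natural scales. A stand-alone filter needs $\mu_k\operatorname{Tr}R_k<2$ for mean-square stability, and one increment then has squared norm of order $1/M$. The constant $L$ is arbitrary, so the thresholds may be any fixed multiple of that size.

In the *white case*, which is the setting simulated in [1], $R_k=\sigma_{u,k}^2I$ and $Y_k=I$. There we take $\sigma_{u,k}$, $\sigma_{v,k}$, $\kappa_k$ and $\eta_k:=\mu_kM\sigma_{u,k}^2$ independent of $M$, and put $\nu_k=\sigma_{v,k}^2/\sigma_{u,k}^2$.

## III. Event-Based Diffusion in High Dimension

### A. Network Error Recursion

Let $X(i)$ have the $2N$ rows $x_\alpha(i)^\top$, where $x_k=\tilde w_k$ and $x_{N+k}=w^\circ-\bar\psi_k$. Let $\mathcal B(i)$ have the rows $b_k(i)^\top$, followed by $N$ zero rows. Then (1) reads
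$$X(i)=P_{\gamma(i)}\big(X(i-1)-\mathcal B(i)\big),\qquad 
P_\gamma=\begin{bmatrix}A_0+A_1^\top G&A_1^\top(I-G)\\ G&I-G\end{bmatrix},\tag{3}$$
where $A_0=\operatorname{diag}\{a_{kk}\}$, $A_1=A-A_0$ and $G=\operatorname{diag}\{\gamma_k\}$. Each $P_\gamma$ is row-stochastic. Put $\Phi(i,j)=P_{\gamma(i)}\cdots P_{\gamma(j+1)}$.

Given the triggers, $\Phi$ describes a *backward walk* on the variables in (1):

- from $w_k(i)$ it moves to $\psi_k(i)$ with probability $a_{kk}$, and to $\bar\psi_\ell(i)$ with probability $a_{\ell k}$ for $\ell\ne k$;
- from $\bar\psi_\ell(i)$ it moves to the variable $\psi_\ell(t)$ last broadcast by $\ell$;
- from $\psi_k(t)$ it moves to $w_k(t-1)$.

For $k\le N$, the entry $\Phi(i,j-1)_{\alpha k}$ is the probability that the walk from variable $\alpha$ at time $i$ visits $\psi_k(j)$. When $\tau(\Phi(i,j-1))\to0$ as $i\to\infty$, this entry has a limit $\omega_k(j)\in[0,1]$ that does not depend on $\alpha$, and
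$$|\Phi(i,j-1)_{\alpha k}-\omega_k(j)|\le\tau(\Phi(i,j-1)).\tag{4}$$
Thus $\omega_k(j)$ is the share of $b_k(j)$ that the network eventually retains.

### B. The Residual Model

We now define a Markov chain whose size does not depend on $M$. It describes the triggers that would occur if distinct increments were exactly orthogonal. Put $c_{k\ell}=M\mu_\ell^2\operatorname{Tr}(Y_kR_\ell)\in[L^{-4},L^4]$. Fix residual variances $s$ in
$$\mathcal S=\{s\in\mathbb R^N:\ 1/L\le s_k\le L^2s_\ell\text{ for all }k,\ell\},$$
and let $\hat e_k(i)=\sqrt{s_k}Z_k(i)$, with independent standard normal $Z_k(i)$.

The state $\Gamma=(\Gamma_1,\dots,\Gamma_N)$ consists of positive semidefinite $2N\times2N$ matrices. Let $h_k$ have entry $1$ at position $k$, entry $-1$ at position $N+k$, and zeros elsewhere. One step is
$$
\begin{aligned}
\Gamma_k^+&=\Gamma_k(i-1)+\operatorname{diag}\{c_{k1}\hat e_1(i)^2,\dots,c_{kN}\hat e_N(i)^2,0,\dots,0\},\\
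\gamma_k(i)&=\mathbb 1\{h_k^\top\Gamma_k^+h_k>\kappa_k\},\qquad
\Gamma_k(i)=P_{\gamma(i)}\Gamma_k^+P_{\gamma(i)}^\top .
\end{aligned}\tag{5}
$$
We use the seminorm $|\Gamma|=\max_k\sup\{|h^\top\Gamma_kh|:h^\top\mathbf 1=0,\ \|h\|_1\le2\}$.

**Lemma 1.** In the residual model, the limits
$$r_k(s)=\lim_{j\to\infty}\mathbb E\gamma_k(j),\quad m_k(s)=\lim_{j\to\infty}\mathbb E[\omega_k(j)Z_k(j)^2],\quad g_k(s)=\lim_{j\to\infty}\mathbb E[\omega_k(j)^2Z_k(j)^2]$$
exist and do not depend on $\Gamma(0)$. With constants depending only on $A$ and $L$:

(a) $c\le g_k\le m_k\le1$.

(b) Each expectation is within $C(1+|\Gamma(0)|/\|s\|_\infty)e^{-cj}$ of its limit.

(c) The values of each limit at $s,s'\in\mathcal S$ differ by at most $C\|s-s'\|_\infty/\max(\|s\|_\infty,\|s'\|_\infty)$.

*Proof.* See Appendix A. ∎

### C. A Threshold-Free Rule

We also study the following replacement for (2). It has triggering rate $1/(N\Delta)$, and no two nodes broadcast together.

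> **Algorithm 1 (record rule).** Divide time into frames of $N$ slots, each of $\Delta$ steps. Put $\Delta_0=\lceil\Delta/\ln\Delta\rceil$. Node $k$ runs (1) at every step and broadcasts once per frame, in slot $k$:
> 1. It is silent for the first $\Delta_0$ steps of the slot.
> 2. It broadcasts at the first later step at which $|e_k|$ exceeds all its earlier values in the slot.
> 3. If no such step occurs, it broadcasts at the last step of the slot.

## IV. Performance Analysis

Assumptions 1 and 2 hold throughout. Theorems 1–3 concern the threshold rule (2).

### A. Learning Curve and Triggering Rate

For $K\succeq0$, put $s_k(K)=\sigma_{v,k}^2+\operatorname{Tr}(R_kK)$. Then $s(K)\in\mathcal S$. Consider the equation
$$\dot K=\sum_{k=1}^N\Big[-\mu_km_k(s)\,(R_kK+KR_k)+\mu_k^2g_k(s)\,s_kR_k\Big],\qquad s=s(K).\tag{6}$$
It preserves positive semidefiniteness, and its right side is Lipschitz by Lemma 1.

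**Theorem 1 (Exact Learning Curve).** Let $K(t)$ solve (6) with $K(0)=\tilde w_0\tilde w_0^\top$. For every $T$ and every node $k$, as $M\to\infty$,
$$\sup_{S=S^\top,\ \|S\|\le1}\ \max_{i\le TM}\ \mathbb E\big|\tilde w_k(i)^\top S\tilde w_k(i)-\operatorname{Tr}(SK(i))\big|\to0,$$
$$\max_{\sqrt M\le i\le TM}\big|\mathbb E\gamma_k(i)-r_k(s(K(i)))\big|\to0 .$$

*Proof.* See Appendix B. ∎

The choice $S=I$ gives the MSD, and $S=R_k$ gives the excess mean-square error. The average of the $r_k$ is the expected network triggering rate of [1]. In the white case, $q=\operatorname{Tr}K$ obeys the scalar equation
$$M\dot q=f(q):=\sum_k\eta_k\big[\eta_kg_k\,(q+\nu_k)-2m_kq\big],\tag{7}$$
with $m_k,g_k$ evaluated at $s_\ell=\sigma_{u,\ell}^2(q+\nu_\ell)$. At zero thresholds, $(m_k)$ is the Perron vector of $A$ and $g_k=m_k^2$. This is ordinary ATC.

### B. Steady-State Error

**Theorem 2 (No Error Floor).** Suppose that $\mu_k\operatorname{Tr}R_k\le2-1/L$ for all $k$.

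(a) As $M\to\infty$,
$$\limsup_{i\to\infty}\mathbb E\|\tilde w_k(i)\|^2\le q^*+o(1),\qquad q^*=\max_\ell\frac{\mu_\ell M\sigma_{v,\ell}^2}{2-\mu_\ell\operatorname{Tr}R_\ell}.$$

(b) In the white case, let $q_-$ and $q_+$ be the smallest and largest zeros of $f$. As $i\to\infty$, all limit points of $\mathbb E\|\tilde w_k(i)\|^2$ lie in $[q_--o(1),\,q_++o(1)]$.

*Proof.* See Appendix C. ∎

**Remark 1.** The number $q^*$ is the limiting MSD of the worst non-cooperative filter. It does not involve $\delta_k$, $Y_k$ or $A$, although the $o(1)$ term is not claimed to be uniform in them. For comparison, the mean-error bound of [1] has order $\sqrt\delta/\mu$, which is $\sqrt M$ at fixed $\kappa_k>0$. The explicit MSD bound of [1] needs step sizes bounded away from zero and does not apply here.

### C. Fully Connected Networks

Consider the white case with identical nodes and $a_{\ell k}=1/N$. The coefficients then depend only on $N$ and on the normalized threshold $\theta=\delta/(\mu^2M\sigma_u^2s)$, where $s$ is the current mean-square residual. Define
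$$p(z)=\mathbb P(Z^2>\theta-z^2),\qquad\Lambda_0=\mathbb E\frac1{p(Z)},\qquad\Lambda_1=\mathbb E\frac{Z^2}{p(Z)} .$$

**Theorem 3 (Closed Forms).**

(a) As $N\to\infty$, locally uniformly in $\theta>0$,
$$r_k\to r=e^{-\theta/2},\qquad Nm_k\to\frac1{\Lambda_0},\qquad N^2g_k\to\frac{2\Lambda_1-1}{\Lambda_0^2}.$$

(b) For fixed $\eta<2$ and $\kappa>0$, with $\theta$ evaluated at $s=\sigma_v^2$,
$$Nq_\pm\to\frac{\mu M\sigma_v^2}{2}\cdot\frac{2\Lambda_1-1}{\Lambda_0}.$$
The second factor is less than $1$ for every $\theta>0$.

(c) As $r\to0$, $\ \Lambda_0\sim2\Lambda_1\sim r^{-1}\sqrt{(\pi/2)\ln(1/r)}$.

*Proof.* See Appendix D. ∎

**Remark 2.** The first factor in (b) is the value for ATC. The $N$-fold gain in accuracy thus survives at every threshold, while the drift toward $w^\circ$ slows by the factor $\Lambda_0$.

To compare strategies at equal speed, write $f(q)=-2\lambda q+\lambda^2(q+\nu)/\mathcal G$, where $\lambda=N\eta m_k$ and $\mathcal G=Nm_k^2/g_k$. Here $\mathcal G$ is the effective number of samples used per iteration. Running ATC on a fraction $r$ of the iterations, and discarding the other data, gives $\mathcal G/N=r$. The threshold rule gives
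$$\frac{\mathcal G}N\to\frac1{2\Lambda_1-1}\sim\frac{r}{\sqrt{(\pi/2)\ln(1/r)}} .$$
At low rates on these networks, it is therefore less efficient than periodic operation.

### D. The Best Possible Triggering Rule

Call a rule *causal* if $\gamma(i)$ is a function of $w^\circ$, all data in the network up to time $i$, and independent randomness. This includes (2) with arbitrary time-varying thresholds and weighting matrices.

**Theorem 4 (Speed Limit).** Consider (1) in the white case on any network, and fix $\beta,\varepsilon>0$. For a triggering rate $r$, define a broadcast budget and a horizon by
$$B=\lfloor\beta M/\ln(1/r)\rfloor,\qquad i_*=\lfloor B/(Nr)\rfloor .$$
For every sufficiently small $r$, the following hold with probability tending to one as $M\to\infty$.

(a) Any given causal rule either makes more than $B$ broadcasts by time $i_*$, or has
$$\min_k\|\tilde w_k(i_*)\|^2\ge q_0e^{-2\beta}-\varepsilon .$$

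(b) With suitable step sizes, Algorithm 1 with $\Delta=\lceil1/(Nr)\rceil+1$ makes at most $B$ broadcasts by time $i_*$, and has
$$\max_k\|\tilde w_k(i_*)\|^2\le q_0e^{-2\beta}+\max_k\nu_k+\varepsilon .$$
The values $\eta_k$ used in (b) have positive finite limits as $r\to0$.

*Proof.* See Appendix E. ∎

**Remark 3.** Above the noise level the two parts match. The optimal exponent per $M$ iterations is $2Nr\ln(1/r)$, whatever the topology. Equivalently, each broadcast lowers $\ln\|\tilde w_k\|^2$ by at most $2\ln(1/r)/M$ on average. The limit comes from the update (1) with fixed weights, in which unsent increments are forgotten geometrically. It does not apply when the coupling vanishes [6] or unsent increments are retained [17].

## V. Conclusion

For Gaussian data in high dimension, we have determined the triggering rate and learning curve of EB-ATC, and the best convergence exponent of any triggering rule. The steady-state error has a bound free of the thresholds, while convergence must slow as broadcasts become rare. The results are asymptotic, with $M\to\infty$ taken before $N\to\infty$ or $r\to0$, and we have not tested them numerically. Non-Gaussian data and closed forms on sparse graphs remain open.

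## Appendix A: Proof of Lemma 1

Put $\bar s=\|s\|_\infty$. For use in Step 4, we let the variance vector change with time, among vectors of $\mathcal S$ whose entries are within a factor $2$ of those of $s$.

*1) Contraction.* Call step $i$ *forced* if $Z_k(i)^2>L^6$ for all $k$. This has a fixed positive probability, and it gives $\gamma(i)=\mathbf 1$ in every state. Since $A^{N-1}$ is positive, so are the first $N$ columns of $P_{\mathbf 1}^N$. Hence $\tau(P_{\mathbf 1}^N)<1$. Splitting time into groups of $N$ steps gives
$$\mathbb E[\tau(\Phi(i,j))\mid\mathcal F_j]\le Ce^{-c(i-j)}.\tag{8}$$
As $\tau\le1$, all its moments decay exponentially, and $\omega_k(j)$ exists. If steps $j,\dots,j+N-1$ are forced, then $\omega_k(j)\ge c$. With $\omega^2\le\omega\le1$, this proves (a) once the limits exist.

Since $|P\Gamma P^\top|\le\tau(P)^2|\Gamma|$, unrolling (5) and using (8) gives
$$(\mathbb E|\Gamma(i)|^2)^{1/2}\le Ce^{-ci}|\Gamma(0)|+C\bar s.\tag{9}$$

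*2) Coupling.* Drive two copies $\Gamma,\Gamma'$ by the same residuals. Put $U=(|\Gamma|+|\Gamma'|)/\bar s$ and $D=|\Gamma-\Gamma'|/\bar s$. By (9), $U$ satisfies a geometric drift condition over a fixed number of steps. For a suitable $C_1$, the hitting time $H$ of $\{U\le C_1\}$ therefore has $\mathbb Ee^{cH}\le C(1+U(0))$.

The variable $Z^2$ lies in any given interval of length $y$ with probability at most $\sqrt y$. Given the past, the copies thus trigger differently at the next step with probability at most $C\sqrt D$. Until the first such mismatch, $\sqrt{D(i)}\le\tau(\Phi(i,0))\sqrt{D(0)}$. Hence
$$\mathbb P(\text{first mismatch at step }i)\le Ce^{-ci}\sqrt{D(0)}.\tag{10}$$

Start an *attempt* when $U\le C_1$, and say that it fails if a mismatch ever follows. A forced run of fixed length produces no mismatch, and it makes $D$ so small that the bounds (10) sum to at most $1/2$. So an attempt succeeds with probability at least some $p>0$.

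After a failure, start the next attempt as soon as $U\le C_1$. Let $\Theta$ be the time between the two starts. By (9), (10), Cauchy–Schwarz and the bound on $H$, we have $\mathbb E[e^{c\Theta};\text{failure}]\le C$ for small $c$. By Hölder's inequality, this expectation is at most $1-p/2$ for a smaller $c$. Summing over the number of failures, the last mismatch time $\mathcal T$ satisfies
$$\mathbb Ee^{c\mathcal T}\le C(1+U(0)).\tag{11}$$

*3) Limits.* The three variables in the lemma agree in the two copies unless $\mathcal T\ge j$. Their expectations thus differ by at most $C(1+U(0))e^{-cj}$. Take the second copy to be one started earlier, and use (9). This shows that the expectations form Cauchy sequences, and proves (b).

*4) Dependence on $s$.* Part (c) is trivial unless every $s_k'/s_k$ lies in $[1/2,2]$. In that case, start from $\Gamma(0)=0$ and switch the variances from $s$ to $s'$ one time step $t$ at a time.

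Let $Q$ be one of $\gamma_k(j)$, $\omega_k(j)\hat e_k(j)^2/\bar s$ and $\omega_k(j)^2\hat e_k(j)^2/\bar s$. Put $Q_t(y)=\mathbb E[Q\mid\hat e(t)=y]$. Then
$$|Q_t(y)-Q_t(0)|\le C(1+\|y\|^2/\bar s)e^{-c|j-t|}.$$
This follows from (9) and (11) for $t<j$, from (4) and (8) for $t>j$, and directly for $t=j$. The two Gaussian densities $\rho_s,\rho_{s'}$ of $\hat e(t)$ satisfy
$$\int|\rho_s-\rho_{s'}|\,(1+\|y\|^2/\bar s)\,dy\le C\|s-s'\|_\infty/\bar s.$$
Summing over $t$ bounds the change in $\mathbb EQ$ by $C\|s-s'\|_\infty/\bar s$. Letting $j\to\infty$ gives this bound for $r_k$, $s_km_k/\bar s$ and $s_kg_k/\bar s$, and (c) follows. ∎

## Appendix B: Proof of Theorem 1

We prove a version for arbitrary initial states, which Appendix C needs. Put $z(i)=x_1(i)$, $V(i)=1+\max_\alpha\|x_\alpha(i)\|^2$ and $V_0=V(0)$. Let $i_0=0$ if the rows of $X(0)$ are equal, and $i_0=\lceil\sqrt M\rceil$ otherwise. Start (6) from $K(i_0)=z(i_0)z(i_0)^\top$. We claim that
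$$\mathbb E|x_\alpha(i)^\top Sx_\alpha(i)-\operatorname{Tr}(SK(i))|\le o(1)V_0,\qquad i_0\le i\le TM,\tag{12}$$
uniformly in $X(0)$ and in symmetric $S$ with $\|S\|\le1$.

Here $\xi=O(y)$ means that each $L^p$ norm of $\xi$ is at most $C_py$. In $O_n$, the constants may also depend on a block length $n$, which is fixed as $M\to\infty$.

*1) Moments.* If $y$ is determined by the past, then $y^\top u_k(i)$ is conditionally Gaussian with variance at most $L\|y\|^2$. Expanding $\|x_k-b_k\|^2$ and using convexity in (3) gives $V(i)\le V(i-1)(1+\xi(i)/M)$, where $\xi(i)$ has bounded conditional moments. Thus, for $i\le(T+1)M$,
$$V(i)=O(V_0),\qquad\|b_k(i)\|=O(\sqrt{V_0/M}),\qquad x_\alpha(i-1)^\top Sb_k(i)=O(V_0/M).\tag{13}$$

*2) Contraction.* With probability at least $c$, we have $\|u_k(i)\|_{Y_k}^2\ge\operatorname{Tr}(Y_kR_k)/2$. Given such a regressor and the past, node $k$ is silent only if $v_k(i)$ lies in an interval of length at most $2\sqrt{\delta_k}/(\mu_k\|u_k(i)\|_{Y_k})\le C$. Hence $\mathbb P(\gamma(i)=\mathbf 1\mid\mathcal F_{i-1})\ge c$, and (8) holds for the true triggers.

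*3) Disagreement.* Put $y_\alpha(i)=x_\alpha(i)-z(i)$. By (3), this is a combination of the $x_{\alpha'}(0)$ and the $b_k(j)$. Their coefficients are bounded by $\tau(\Phi(i,0))$ and $\tau(\Phi(i,j-1))$, respectively. Expanding $z(i)$ back to time $j-1$ also gives
$$|z(i)^\top Sb_k(j)|\le\sum_\alpha|x_\alpha(j-1)^\top Sb_k(j)|+\sum_{t=j}^i\sum_\ell\|b_\ell(t)\|\,\|b_k(j)\|,$$
which is $O((i-j+1)V_0/M)$. By (8), (13) and Hölder's inequality, for $i\ge i_0$,
$$\|y_\alpha(i)\|=O(\sqrt{V_0/M}),\qquad z(i)^\top Sy_\alpha(i)=O(V_0/M).\tag{14}$$
It therefore suffices to prove (12) for $\alpha=1$.

*4) Triggers on a block.* Fix a block $(i,i+n]$ with $i\ge i_0$. Write $z=z(i)$, $y_\alpha=y_\alpha(i)$, $s=s(zz^\top)$ and $\bar s=\|s\|_\infty$. Define $\hat e_k(j)=u_k(j)^\top z+v_k(j)$. Given $\mathcal F_i$, these are independent $\mathcal N(0,s_k)$ variables, and $e_k(j)-\hat e_k(j)=O_n(\sqrt{V_0/M})$.

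Distinct regressors satisfy $u^\top Su'=O(\sqrt M)$, and $u_k^\top Su_k=\operatorname{Tr}(SR_k)+O(\sqrt M)$. So, for distinct increments $b=b_k(j)$ and $b'$ in the block, each of
$$b^\top Sb',\qquad y_\alpha^\top Sb,\qquad b^\top Sb-\mu_k^2\hat e_k(j)^2\operatorname{Tr}(SR_k),\qquad z^\top S\big(b-\mu_k\hat e_k(j)u_k(j)\big)\tag{15}$$
is $O_n(V_0M^{-3/2})$.

Run the residual model with these $\hat e$, starting from $\Gamma_k=M[y_\alpha^\top Y_ky_{\alpha'}]_{\alpha,\alpha'}$. By (14), $|\Gamma|=O(V_0)$. The gap in (2) is a combination of the $y_\alpha$ and the block's increments. Its coefficients lie in $[-1,1]$ and are determined by the earlier triggers. While those triggers agree with the model's, (15) shows that $M$ times the statistic in (2) differs from $h_k^\top\Gamma_k^+h_k$ by at most some $\Xi=O_n(V_0M^{-1/2})$.

A first mismatch therefore requires $|h_k^\top\Gamma_k^+h_k-\kappa_k|\le\Xi$. The model statistic is $c_{kk}s_kZ_k(j)^2$ plus a term determined by the past. On the event $\mathcal E=\{\bar s\ge V_0M^{-1/4}\}\in\mathcal F_i$, this gives
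$$\mathbb P(\mathcal E\cap\text{mismatch})\le\mathbb P(\Xi>V_0M^{-3/8})+C_nM^{-1/16}=o(1).\tag{16}$$

*5) Drift on a block.* We have $z(i+n)=z+y-\sum_{j,k}\phi_k(j)b_k(j)$, where $y$ is a convex combination of the $y_\alpha$ and $\phi_k(j)=\Phi(i+n,j-1)_{1k}$. Let $\hat\phi_k(j)$ be the same coefficient in the model, and put
$$Q=\sum_{j,k}\Big[-2\hat\phi_k(j)\mu_k\hat e_k(j)\,z^\top Su_k(j)+\hat\phi_k(j)^2\mu_k^2\hat e_k(j)^2\operatorname{Tr}(SR_k)\Big].$$
Each term is at most $\bar s/M$ times a variable with bounded conditional moments. Replacing $\hat\phi$ by $\phi$ thus changes $Q$ by $o(1)V_0/M$ in $L^1$. On $\mathcal E$ this follows from (16), and off $\mathcal E$ from the size of $\bar s$. With (14) and (15), we obtain
$$\mathbb E\big|z(i+n)^\top Sz(i+n)-z^\top Sz-Q\big|\le(C+o(1))V_0/M,\tag{17}$$
where $C$ does not depend on $n$.

The coefficients $\hat\phi$ depend only on $\mathcal F_i$ and the residuals $\hat e$. Gaussian conditioning gives
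$$\mathbb E[u_k(j)\mid\mathcal F_i,\hat e]=R_kz\,\hat e_k(j)/s_k.$$
By (4), (8) and Lemma 1(b), $\sum_j\mathbb E[\hat\phi_k(j)Z_k(j)^2\mid\mathcal F_i]$ is within $C(1+|\Gamma|/\bar s)$ of $nm_k(s)$. The same holds for $\hat\phi^2$ and $g_k$. Let $F_S(K)$ be the trace of $S$ times the right side of (6). Then
$$\mathbb E[Q\mid\mathcal F_i]=nF_S(zz^\top)+O(V_0/M),\qquad Q=O_n(V_0/M).\tag{18}$$

*6) Summation.* Lemma 1(c) and $\operatorname{Tr}K\le L\|s(K)\|_\infty$ give
$$|F_S(K)-F_S(K')|\le\frac CM\sum_k\Big(|\operatorname{Tr}[(SR_k+R_kS)(K-K')]|+|\operatorname{Tr}[R_k(K-K')]|\Big).$$
Let $\mathcal D_t$ be the supremum over $S$ of the left side of (12), for $\alpha=1$ and $i=i_0+tn$. Sum (17) and (18) over at most $TM/n$ blocks. The centered terms $Q-\mathbb E[Q\mid\mathcal F_i]$ are martingale differences, and contribute $O_n(V_0M^{-1/2})$. Discretizing (6) contributes $O_n(V_0/M)$. Hence
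$$\mathcal D_t\le\Big(\frac Cn+o(1)\Big)V_0+\frac{Cn}M\sum_{t'<t}\mathcal D_{t'} .$$
Gronwall's inequality gives $\mathcal D_t\le(C/n+o(1))V_0$. Changes within a block are $O_n(V_0M^{-1/2})$. Letting $M\to\infty$ and then $n\to\infty$ proves (12).

For the triggering rate, use the block ending at the given time. Now $V_0\le L+1$, so $\mathcal E$ always holds for large $M$. By (16) and Lemma 1(b), the broadcast probability is within $Ce^{-cn}+o(1)$ of $\mathbb Er_k(s(zz^\top))$. Lemma 1(c) and (12) complete the proof. ∎

## Appendix C: Proof of Theorem 2

Along a solution of (6), regard $m_k$ and $g_k$ as functions of time. Then $\dot K=\mathcal L_tK+\sum_k\mu_k^2g_k\sigma_{v,k}^2R_k$, where
$$\mathcal L_tK=\sum_k\big[-\mu_km_k(R_kK+KR_k)+\mu_k^2g_k\operatorname{Tr}(R_kK)R_k\big].$$
The linear flow of $\mathcal L_t$ preserves positive semidefiniteness. At the matrix $(q^*/M)I$, the right side of this affine equation equals
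$$\sum_k\mu_k\Big[-2m_k\frac{q^*}M+\mu_kg_k\Big(\sigma_{v,k}^2+\frac{q^*}M\operatorname{Tr}R_k\Big)\Big]R_k\preceq0,$$
because $g_k\le m_k$. Hence $K\preceq(q^*/M)I+J$, where $\dot J=\mathcal L_tJ$ and $J(0)=K(0)$. By Lemma 1(a),
$$\tfrac d{dt}\operatorname{Tr}J\le-\sum_k\mu_km_k(2-\mu_k\operatorname{Tr}R_k)\operatorname{Tr}(R_kJ)\le-\tfrac cM\operatorname{Tr}J .$$
Every solution therefore satisfies
$$\operatorname{Tr}K(t)\le q^*+e^{-ct/M}\operatorname{Tr}K(0).\tag{19}$$

Given $\varepsilon>0$, choose an integer $T$ with $e^{-c(T-1)}\le\varepsilon$. Apply (12) conditionally on the state at an arbitrary time $i$. Step 1 of Appendix B gives $\mathbb EV(i+i_0)\le2\,\mathbb EV(i)$ for large $M$, so
$$\mathbb EV(i+TM)\le1+q^*+(2\varepsilon+o(1))\,\mathbb EV(i).$$
Iterate this, let $M\to\infty$, and then let $\varepsilon\to0$. This proves (a).

In the white case, $f>0$ on $[0,q_-)$ and $f<0$ on $(q_+,\infty)$, with $q_+\le q^*$. By (19) and monotonicity of the scalar flow, there is $T$ such that every solution of (7) satisfies
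$$q_--\varepsilon\le q(t)\le q_++\varepsilon+\varepsilon q(0),\qquad t\ge(T-1)M.$$
The same iteration gives the upper bound in (b). The lower bound follows from (12), since $\limsup_i\mathbb EV(i)\le C$. ∎

## Appendix D: Proof of Theorem 3

Constants in this appendix do not depend on $N$. Take thresholds $\theta_N\to\theta$. Up to scale, the residual model is the recursion (1)–(2) with threshold $\theta_N$, in which the increments are $Z_k(j)$ times orthonormal vectors. Start it from zero at a time before $-N$, so early that the expectations at time $0$ are within $N^{-3}$ of their limits.

Call node $k$ *forced* at time $j$ if $Z_k(j)^2>\theta+1$, and let $p_0$ be the probability of this event. For large $N$, a forced node broadcasts. Let $H_k(j)\ge1$ be the wait until the next forced time after $j$. It is geometric and independent of $Z_k(j)$.

The backward walk meets at most one $w$-variable at each time. It can enter $\psi_k(j)$ only from those at times $j,\dots,j+H_k(j)-1$, with probability at most $1/N$ from each. So, for $\ell\le N$,
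$$\Phi(i,j-1)_{\ell k}\le H_k(j)/N,\qquad\omega_k(j)\le H_k(j)/N.\tag{20}$$
Let $F_i(n)$ be the fraction of nodes with no broadcast in $(i-n,i]$. It is at most the fraction $F_i^*(n)$ with no forced time there, and $\mathbb EF_i^*(n)=(1-p_0)^n$.

*1) Mixing.* Let $n_N=\lceil C\ln N\rceil$, and let $n$ be a large constant. With probability at least $1/2$, all of the following hold:

- every node is forced somewhere in $(j+1,j+n_N]$;
- $\sum_{t=n+1}^{n_N}F^*_{j+t}(t-1)\le1/2$;
- at least $p_0N/2$ nodes are forced at each of the times $j+1,\dots,j+n$.

By the first two properties, a walk from any variable at time $j+n_N$ meets a $w$-variable in $[j+1,j+n]$ with probability at least $1/2$. By the third, it then descends through forced nodes one time step at a time, with probability at least $p_0/2$ per step. Its last step reaches $w_\ell(j)$ with probability $1/N$ for each $\ell$ forced at time $j+1$.

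All rows of $\Phi(j+n_N,j)$ thus share mass at least $\frac12(p_0/2)^n$. These events are independent over disjoint windows, so $\mathbb E\tau(\Phi(i,j))\le Ce^{-c(i-j)/\ln N}$.

*2) The triggers decouple.* In $w_k(i)-w_k(i-1)$, the coefficient of $b_\ell(j)$ has modulus at most $H_\ell(j)/N$. These moduli sum over $\ell$ to at most $2\tau(\Phi(i-1,j-1))$. Orthogonality and Cauchy–Schwarz give
$$\mathbb E\|w_k(i)-w_k(i-1)\|^2\le\frac2N\sum_{j\le i}\mathbb E\Big[\tau(\Phi(i-1,j-1))\max_\ell H_\ell(j)Z_\ell(j)^2\Big]\le\frac{C\ln^3N}N .$$
For fixed $t<i$, it follows that $\|\psi_k(i)-\psi_k(t)\|^2-Z_k(i)^2-Z_k(t)^2\to0$ in probability.

Define an ideal rule that broadcasts when $Z_k(i)^2+Z_k(t)^2>\theta$, where $t$ is its own last broadcast time. Both rules broadcast at forced times, and these sums have no atom at $\theta$. The rules therefore agree on any fixed window with probability tending to one.

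Under the ideal rule, the held value $Z_k(t)$ jumps from $z$ to $z'$ with density $\varphi(z')\mathbb 1\{z^2+z'^2>\theta\}$. The indicator is symmetric, so this chain is reversible with respect to $\varphi$. It regenerates at forced times, so $\varphi$ is its unique stationary law. Hence $r_k\to\mathbb Ep(Z)=e^{-\theta/2}$. The ideal chains are independent across nodes, which also gives, in probability,
$$F_i(n)\to F(n):=\mathbb E(1-p(Z))^n,\qquad\textstyle\sum_{n\ge0}F(n)=\Lambda_0 .$$

*3) The weights.* Let $\pi(i)=\sum_k\omega_k(i+1)\in[0,1]$. This is the probability that a walk from the far future meets a $w$-variable at time $i$.

From $w_k(j+n)$, the next $w$-variable has time less than $j$ with a probability between $F_{j+n}(n)-1/N$ and $F_{j+n}(n)$. Every walk makes exactly one such crossing. Using $F^*$ to dominate the tail of the sum, we get
$$\sum_{n\ge0}F(n)\pi(j+n)\to1\quad\text{in probability, for each }j.$$
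Any subsequential limit in law of $\pi$ in $[0,1]^{\mathbb Z}$ satisfies these equations exactly. Subtracting consecutive ones gives
$$\pi(j)=\sum_{n\ge0}\big(F(n)-F(n+1)\big)\pi(j+n+1).$$
Bounded harmonic functions of an aperiodic random walk on $\mathbb Z$ are constant (the Choquet–Deny theorem [18]). Since $F(0)>F(1)$, this applies, and $\pi(j)\to1/\Lambda_0$ in probability.

Let $D\ge1$ be the first broadcast time of node $k$ after time $0$. Conditioning on how the walk enters $\psi_k(0)$ gives
$$N\omega_k(0)=\omega_k(1)+\gamma_k(0)\sum_{i=0}^{D-1}\big(\pi(i)-\omega_k(i+1)\big).$$
By (20), this equals $\gamma_k(0)D/\Lambda_0+o(1)$ in probability, and it is dominated by $H_k(0)$.

Under the ideal rule, a value $z$ is broadcast with density $\varphi(z)p(z)$. The time $D$ is then geometric, with $\mathbb ED=1/p(z)$ and $\mathbb ED^2=(2-p(z))/p(z)^2$. Thus
$$\mathbb E[\gamma_k(0)DZ_k(0)^2]\to1,\qquad\mathbb E[\gamma_k(0)D^2Z_k(0)^2]\to2\Lambda_1-1.$$
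This proves (a).

*4) Parts (b) and (c).* A zero of $f$ satisfies $q\le q^*$ and $q/(q+\nu)=\eta g_k/(2m_k)$. By (a), $q=O(1/N)$. Hence $s\to\sigma_v^2$, and the limit in (b) follows.

For $z^2<\theta$, put $y=\sqrt{\theta-z^2}$. Then $p(z)=2\mathbb P(Z>y)\le2\varphi(y)/y$ and $p'(z)=2z\varphi(y)/y$. So $z(1/p)'(z)\le-z^2/p(z)$ there. Elsewhere $p=1$. Gaussian integration by parts gives
$$\Lambda_1=\Lambda_0+\mathbb E[Z(1/p)'(Z)]\le\Lambda_0-\Lambda_1+\mathbb E[Z^2;Z^2\ge\theta].$$
Therefore $2\Lambda_1-1<\Lambda_0$.

Finally, Mills' ratio gives $\varphi(z)/p(z)\sim\frac12\sqrt\theta\,e^{\theta/2-z^2}$ for fixed $z$ as $\theta\to\infty$. A constant multiple of this expression is an upper bound on $z^2<\theta$. Dominated convergence gives $\Lambda_0\sim2\Lambda_1\sim\frac12\sqrt{\pi\theta}\,e^{\theta/2}$, which is (c). ∎

## Appendix E: Proof of Theorem 4

### Part (a)

Assume $r\le1/e$. Constants in this part do not depend on $r$. We work on the event that at most $B$ broadcasts occur.

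*1) Layers.* Let $n(k,j)$ be the wait from time $j$ to the first broadcast of node $k$ at or after $j$, counting $i_*$ as a broadcast time. Each layer $J_n=\{(k,j):n(k,j)=n\}$ has at most $B'=B+N$ elements. Consider a walk started from a broadcast variable or from some $w_\ell(i_*)$. To visit $\psi_k(j)$, it must stay at node $k$ for $n(k,j)$ consecutive steps. It does so with probability at most $a^{n(k,j)}$.

The number of sets of at most $B'$ samples is at most
$$(e/r)^{B'}=\exp\big[(\beta+\beta/\ln(1/r)+o(1))M\big].\tag{21}$$
Let $\xi_k(j)$ be the sum of the squares of two standardized variables: $v_k(j)$, and the component of $u_k(j)$ along $\tilde w_k(j-1)$. By causality, the $\xi_k(j)$ are independent $\chi_2^2$ variables. Gaussian tail bounds and a union bound over (21) show that, with probability tending to one:

- every sample has $\|u_k(j)\|^2\le CM$ and $\xi_k(j)\le4\ln M$;
- every set $J$ of at most $B'$ samples has $\sum_J\xi\le CM$, and its matrix of regressors has norm at most $C\sqrt M$.

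*2) The errors stay bounded.* On this event, an adaptation step multiplies $1+\|\tilde w_k\|^2$ by at most $1+C\xi_k(j)/M$. Let $W(i)$ be one plus the largest squared error among $w_0$ and the values broadcast up to time $i$.

For large $M$, induction gives $1+\|\tilde w_k(i)\|^2\le2W(i)$, because $2a_{kk}(1+C\ln M/M)+1-a_{kk}\le2$. Convexity along the backward walk then gives
$$W(i)\le W(0)+\frac CM\sum_{j\le i}\sum_ka^{n(k,j)}\xi_k(j)W(j-1).$$
Since $\sum_na^n\sum_{J_n}\xi\le CM$, Gronwall's inequality yields $W\le C$. Hence $e_k(j)^2\le C\xi_k(j)$. The contribution of layer $n$ to $w_k(i_*)-w_0$ thus has norm at most
$$C\sqrt M\cdot\frac{a^n}M\Big(\sum_{J_n}\xi\Big)^{1/2}\le Ca^n.$$

*3) Counting.* Put $D=\lceil\sqrt{\ln(1/r)}\rceil$, and let $\mathcal U$ be the span of the regressors in layers $0,\dots,D-1$. By Step 2,
$$\|\tilde w_k(i_*)\|\ge\operatorname{dist}(\tilde w_0,\mathcal U)-Ca^D .$$
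For each fixed broadcast pattern, $\mathcal U$ is a uniformly random subspace of dimension at most $\varrho M$, where $\varrho=DB'/M\to D\beta/\ln(1/r)$. The random projection bound [19, Lemma 2.2] implies, for $0<x\le1$ and $0<\varrho<1$,
$$\mathbb P\big(\operatorname{dist}(\tilde w_0,\mathcal U)^2<xq_0\big)\le\exp\Big[\tfrac M2\big((1-\varrho)\ln x+\mathsf H(\varrho)\big)\Big],$$
where $\mathsf H$ is the binary entropy in nats.

Fix $x<e^{-2\beta}$. For small $r$, the product of this bound and (21) tends to zero. Since $a^D\to0$ as $r\to0$, taking $x$ close to $e^{-2\beta}$ proves (a).

### Part (b)

The rate $1/(N\Delta)$ is less than $r$, so the budget holds for large $M$.

*1) The learning curve.* For fixed $\Delta$, Appendix B applies to Algorithm 1 with blocks made of whole frames. Three points need checking.

First, (8) holds deterministically. The walk can wait at any node, and each move to a neighbor goes back at most two frames. So one column of $\Phi$ over $2N+2$ frames is bounded below.

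Second, the model triggers are obtained by applying Algorithm 1 to $\hat e$. A mismatch requires two values of $|\hat e_k|$ to lie within $O_n(M^{-1/2})$ of each other, which has probability $o(1)$.

Third, the model frames are independent and identically distributed, and their triggers do not depend on $s$. Define $m_k$ and $g_k$ as the averages of $\mathbb E[\omega_kZ_k^2]$ and $\mathbb E[\omega_k^2Z_k^2]$ over a frame. The uses of Lemma 1(b) and (c) are then trivial.

The squared errors therefore follow (7), with constant $m_k$ and $g_k$.

*2) The weights.* Now let $\Delta\to\infty$. Each broadcast occurs after the first $\Delta_0$ steps of its slot. A walk from a broadcast of node $k$ thus leaves that node within the slot, except with probability at most $a^{\Delta_0}$. It then moves to a broadcast of node $\ell$ with probability $a_{\ell k}/(1-a_{kk})$. That broadcast is in the same frame if $\ell<k$, and in the previous frame if $\ell>k$.

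Ignoring the exception gives an ideal walk that does not depend on $\Delta$ or on the data. It is irreducible on the nodes. The number of frames between its returns to $k$ is positive and has finite mean. That number equals one with positive probability, by moving to a neighbor and back. By the renewal theorem [18], the probability of visiting the broadcast of node $k$ that lies $n$ frames back tends to some $\omega_k^*>0$, from every start.

Over $n$ frames, the true and ideal walks differ with probability at most $Cna^{\Delta_0}$. The weight of a broadcast is a convex combination of the probabilities of visiting it from the variables $n$ frames later. Letting $\Delta\to\infty$ and then $n\to\infty$, every broadcast of node $k$ has weight $\omega_k^*+o(1)$, uniformly in the data.

Any other sample has a smaller weight than the next broadcast of its node. All weights of node $k$ are thus at most a deterministic $\bar\omega_k=\omega_k^*+o(1)$, and $g_k\le\bar\omega_km_k$.

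*3) The exponent.* With probability $1-\Delta_0/\Delta\to1$, a record occurs after the silent phase. The broadcast sample then has $Z^2$ above the maximum of $\Delta_0$ independent copies, which is $(2+o(1))\ln\Delta$ in probability. Hence
$$m_k\ge(2-o(1))\,\omega_k^*\,r\ln(1/r).$$
Choose $\eta_k=1/\bar\omega_k$, so that $\eta_kg_k\le m_k$. Then (7) gives
$$M\dot q\le\lambda\big(\max_k\nu_k-q\big),\qquad\lambda=\sum_k\eta_km_k\ge(2-o(1))Nr\ln(1/r).$$
Since $\lambda i_*/M\ge2\beta-o(1)$, part (b) follows. ∎
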